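# Block Stability from Noise: A Sharp Separator Threshold for MAP Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate MAP inference on images is usually about as accurate as exact inference. Existing explanations assume that the instance, or a block of it, is stable under adversarial perturbations. We show that this assumption can be dropped when the node costs contain a little independent noise and the graph has small separators. Suppose the graph can be split recursively, with cuts of weight $o(\sqrt{m\log\log m})$ on pieces of size $m$. This covers pixel grids and all planar or minor-free graphs of bounded weighted degree. Then, for arbitrary pairwise potentials, every labeling of nearly optimal energy has nearly the same Hamming error as the MAP labeling. Solving constant-size blocks separately therefore matches the accuracy of exact inference, and the block LP relaxation is nearly persistent whenever most MAP labels survive a random perturbation. The threshold $\sqrt{m\log\log m}$ is exact, and the exponent $1/2$ is also the computational threshold. With cuts of weight $m^\alpha$ for any $\alpha>1/2$, or on three-dimensional grids, it is NP-hard to get 51% of the labels right in ferromagnetic Potts models where exact MAP gets 99% right.

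## 1 INTRODUCTION

MAP inference in a Markov random field is NP-hard, even for Potts models on planar graphs. Yet on problems such as stereo vision and segmentation, LP relaxations and local search return labelings that are hard to tell from the exact one. Worst-case bounds on the objective do not account for this. Lang et al. (2019) give a stereo instance on which a 2-approximation can share fewer than 1% of its labels with the MAP solution, while the LP solution shares more than 99%.

They also observed that one small perturbation of a stereo instance changed fewer than 5% of its MAP labels. They asked whether this kind of structure explains why the LP is *persistent*, meaning that it agrees with the MAP solution. Their answer, *block stability*, assumes a good deal more. A block must keep its labeling under all perturbations of its weights within a factor of two. It must also tolerate perturbations of its boundary costs, whose size is read off an optimal dual solution. This leaves open why such blocks should occur, and it makes no use of the fact that the instance is an image.

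We show that the geometry of images supplies a form of block stability by itself. The surroundings of a block of $m$ pixels can change its energy by order $\sqrt m$, the length of its boundary. Independent noise in its node costs also fluctuates by order $\sqrt m$. So at every scale there is some chance that the noise outweighs anything the surroundings can do. A vertex gets about $\log m$ such chances below size $m$. As in the law of the iterated logarithm, the contest is decided at boundaries of weight $\sqrt{m\log\log m}$.

Our results are the following.

- **Below this threshold, energy controls accuracy.** For any pairwise model and any fixed ground truth, all labelings of nearly optimal energy have nearly the same Hamming error (Theorem 1). The model need not be stable or correctly specified.
- **Block algorithms match exact inference.** Solving constant-size blocks separately is as accurate as exact MAP, up to an arbitrarily small fraction of the vertices. If most MAP labels are reproducible under fresh noise, the block LP is nearly persistent (Corollary 1).
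- **No dual variables are needed.** Under the same condition, the pairwise LP is nearly persistent on large blocks whose LP is tight in isolation, whatever the reason for tightness (Corollary 2).
- **The threshold is exact.** Theorem 1 fails for cuts of weight $O(\sqrt{m\log\log m})$ (Theorem 2).
- **Larger separators make the problem hard.** Matching the accuracy of MAP is NP-hard for every separator exponent above $1/2$, and on three-dimensional grids (Theorem 3).

The comparison between boundary and noise is due to Imry and Ma (1975), and Aizenman and Wehr (1990) made it rigorous on lattices. The closest earlier result is Theorem 2 of Dario et al. (2024). They show that on $\mathbb Z^2$, boundary conditions have a vanishing effect on fixed weighted averages of an observable coupled to Gaussian noise. The square-grid case of Theorem 1 is essentially their theorem, and our proof follows their plan of looking for a favorable scale around each vertex. We add the result for general weighted graphs, the exact threshold, the consequences for inference, and the hardness results.

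## 2 BACKGROUND

### 2.1 MAP Inference and Its Relaxations

An instance consists of a graph $(V,E)$ with $n$ vertices, a set $L$ of $k$ labels, node costs $\theta_u(i)$, and finite edge potentials $\theta_{uv}(i,j)$. A node cost of $+\infty$ forbids a label. The *weight* of an edge is
$$w(u,v)=\max_{i,j}\theta_{uv}(i,j)-\min_{i,j}\theta_{uv}(i,j).$$
In a ferromagnetic Potts model, $\theta_{uv}(i,j)=w(u,v)\mathbf 1[i\ne j]$.

We add independent noise $\xi_u(i)\sim N(0,\varepsilon^2)$ to the node costs, where $\varepsilon>0$ is an arbitrarily small constant. The energy of a labeling $f:V\to L$ is
$$Q(f)=\sum_{u}\big(\theta_u(f(u))+\xi_u(f(u))\big)+\sum_{uv\in E}\theta_{uv}(f(u),f(v)).$$
The MAP solution $g$ minimizes $Q$.

A *fractional labeling* $x$ gives each vertex a distribution $x_u$ on $L$. Its node costs are averages under $x_u$. The cost of an edge $uv$ is the least expectation of $\theta_{uv}$ over couplings of $x_u$ and $x_v$, so it still varies by at most $w(u,v)$. The *pairwise LP* minimizes $Q$ over fractional labelings. It is *tight* if it has an integral minimizer.

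Given a partition of $V$ into blocks, the *block LP* chooses a joint distribution over the labelings of each block. It charges each block its expected energy and charges edges between blocks as the pairwise LP does. This is a cluster relaxation in the sense of Sontag et al. (2008).

For a labeling $y$ and a set $S\subseteq V$, let
$$d_S(x,y)=\sum_{u\in S}\big(1-x_u(y(u))\big),\qquad d=d_V.$$
For integral $x$ this is Hamming distance. Following Lang et al. (2021a), we call an LP solution $x$ *nearly persistent* if $d(x,g)/n$ is small.

### 2.2 Stability

Stability under adversarial perturbations was introduced by Bilu and Linial (2010). A Potts instance is *$(2,1)$-stable* if its MAP solution remains the unique optimum when each weight is multiplied by any factor in $[1/2,1]$. Lang et al. (2018) prove that the pairwise LP is tight on such instances, and Lang et al. (2019) extend this to blocks. Lang et al. (2021a) prove near persistency for noisy copies of adversarially stable instances. Lang et al. (2021b) show that graph cuts always solve some perturbed Potts instance exactly.

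When we need a stability assumption at all, we use one that concerns only random perturbations and only most vertices.

**Definition 1 (noise stability).** An instance is *$\rho$-noise-stable around a labeling $y$*, fixed before the noise is drawn, if $\mathbb E\,d(g,y)\le\rho n$.

If $y$ is the ground truth, this says that exact inference is accurate. If $y$ is the MAP solution without noise, it says that a random perturbation changes few labels. It also holds for some $y$ whenever two independent noisy copies have MAP solutions at expected distance at most $\rho n$.

Other work compares efficient and optimal inference in generative models, on grids (Globerson et al., 2015) and on amenable graphs (El Alaoui and Montanari, 2021). Here both the potentials and the ground truth are arbitrary.

### 2.3 Separators

Write $w(\partial S)$ for the total weight of edges leaving $S$, and $w(\mathcal P)$ for the total weight of edges between different parts of a partition $\mathcal P$.

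**Definition 2 (separator profile).** A *separator tree* is a binary tree of subsets of $V$, called cells. Its root is $V$ and its leaves are singletons. Each other cell $S$, and the root, is partitioned into two children of size at least $|S|/3$. An instance has *profile $s$* if it has a separator tree in which the edges between the children of every cell $S$ have total weight at most $s(|S|)$.

Suppose every vertex has weighted degree at most $W$. Planar graphs, and graphs excluding a fixed minor, then have profile $O(W\sqrt m)$. The tree can be computed in polynomial time from the vertex separators of Lipton and Tarjan (1979) and Alon et al. (1990).

Halving the longer side of a rectangle gives profile $O(\sqrt m)$ for pixel grids. This holds even for fully connected models with $w(u,v)\le\kappa(u-v)$ and $\sum_{z\in\mathbb Z^2}|z|\kappa(z)<\infty$. Three-dimensional grids have profile $O(m^{2/3})$.

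## 3 BLOCK STABILITY FROM NOISE

We first state the result loosely and then develop the notions behind it. Appendix A contains the proofs for this section.

**Informal Theorem (see Theorem 1).** *With small separators and a little noise, almost every vertex lies in a bounded block whose number of errors barely depends on the rest of the instance.*

Let $Q_S$ be the energy of the instance restricted to $S$. It includes the noisy node costs in $S$ and the edges inside $S$, with no boundary terms. The *excess* of $f$ on $S$ is
$$e_S(f)=Q_S(f)-\min Q_S .$$
Local and global excess determine each other up to boundary weights.

**Lemma 1.** *Let $f$ be a labeling and let $\Delta=Q(f)-\min Q$.*

*(a) For disjoint sets $S_1,S_2,\dots$, we have $\sum_i\big(e_{S_i}(f)-w(\partial S_i)\big)_+\le\Delta$.*

*(b) For a partition $\mathcal P$ of $V$, we have $\Delta\le w(\mathcal P)+\sum_{S\in\mathcal P}e_S(f)$.*

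In particular, the MAP solution has excess at most $w(\partial S)$ on every set $S$. We therefore look for blocks on which all labelings of small excess make about the same number of errors. Fix a labeling $y$ and an integer $r\ge2$.

**Definition 3 (insensitive block).** A set $S$ is *$t$-insensitive* if all labelings $h,h'$ of $S$ satisfy
$$d_S(h,y)-d_S(h',y)\le\frac{2|S|}{r}+\frac{e_S(h)+e_S(h')}{t}.$$

This event depends only on the noise in $S$. It is useful when $w(\partial S)\le t|S|/r$, because the boundary then has little effect on the error. The next lemma bounds its probability without any assumption on the potentials.

**Lemma 2.** *Let $S'\subseteq S$ with $|S'|\le|S|/r$. Conditionally on the noise in $S'$, the set $S$ is $t$-insensitive with probability at least*
$$r^{-2}\exp\big(-r^2t^2|S|/\varepsilon^2\big).$$

Because of the conditioning, we can apply Lemma 2 repeatedly along a chain of nested cells. This gives the main theorem.

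**Theorem 1.** *Fix $s(m)=o(\sqrt{m\log\log m})$, $\varepsilon>0$ and $\eta\in(0,1)$. There is a constant $C=C(s,\varepsilon,\eta)$ with the following property. Take any instance with profile $s$ and $n\ge C$ vertices, and any labeling $y$ fixed before the noise. With probability at least $1-e^{-n/C}$, every labeling $f$ satisfies*
$$\big|d(f,y)-d(g,y)\big|\le\eta n+\frac C\varepsilon\big(Q(f)-Q(g)\big).\tag{1}$$
*The same statement holds when $f$ ranges over fractional labelings and $g$ is replaced by any solution of the pairwise LP.*

*For $s(m)=W\sqrt m$, one can take $\log\log C=O\big(\eta^{-6}(1+W^2/\varepsilon^2)\big)$.*

The constant does not depend on the number of labels or on the node costs. Since (1) holds for all $f$ at once, it applies to the output of any algorithm. For example, it turns a small duality gap into a guarantee on accuracy.

## 4 INFERENCE WITH BLOCKS

Throughout this section we assume the hypotheses of Theorem 1. Call a partition $\mathcal P$ *coarse* if
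$$w(\mathcal P)\le\eta\varepsilon n/C .$$
Let $\mathcal P_B$ consist of the maximal cells of size at most $B$. By inequality (2) in Appendix A, $\mathcal P_B$ is coarse for some constant $B=B(s,\varepsilon,\eta)$.

> **Algorithm 1** (`SolveBlocks`).
> 1. Form $\mathcal P_B$ and delete the edges between its blocks.
> 2. Minimize $Q_S$ on each block $S$ by exhaustive search.
> 3. Return the union of the minimizers.

Given the separator tree, this takes linear time for fixed $k$. Decompositions of this kind are a standard way to approximate the optimal energy (Jung and Shah, 2007). Theorem 1 gives a guarantee about the labels.

**Corollary 1.** *Let $\mathcal P$ be coarse. Let $x$ be either the union of the block minimizers or the vertex marginals of a solution of the block LP. With probability at least $1-e^{-n/C}$,*
$$|d(x,y)-d(g,y)|\le2\eta n .$$
*If the instance is $\rho$-noise-stable, then $\mathbb E\,d(x,g)\le(2\rho+2\eta+e^{-n/C})\,n$.*

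*Proof.* By Lemma 1(b), the union of the block minimizers has energy at most $Q(g)+w(\mathcal P)$, so (1) applies.

For the block LP, draw a labeling $f$ from the block distributions, independently across blocks. Its expected energy is at most the LP value plus $w(\mathcal P)$, hence at most $Q(g)+w(\mathcal P)$. Its expected distance from $y$ is $d(x,y)$. Now average (1) over $f$.

The last claim follows from $d(x,g)\le d(x,y)+d(g,y)$. ∎

The corollary also applies to a noiseless instance that is $\rho$-noise-stable around its own MAP solution. The algorithm adds the noise itself, and recovers that solution with expected error at most $(\rho+2\eta+e^{-n/C})n$.

The pairwise LP can be fractional for local reasons, such as a frustrated triangle. For noise-stable instances, the next result confines its error to the blocks that have such a reason. Call a block $S$ *tight* if the pairwise LP for $Q_S$ is tight.

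**Corollary 2.** *With probability at least $1-e^{-n/C}$, the following holds for every coarse partition and every solution $x$ of the pairwise LP on the whole instance. If $U$ is the union of the tight blocks, then*
$$d_U(x,g)\le2\,d_U(g,y)+4\eta n .$$

*Proof.* Let $x'$ equal $g$ on $U$ and $x$ elsewhere. On a tight block, the integral and fractional minima of $Q_S$ agree. The two versions of Lemma 1(a) therefore show that $x'$ has fractional excess at most $w(\partial S)$ on every block $S$. Lemma 1(b) gives $Q(x')-Q(x)\le3w(\mathcal P)$.

By the fractional version of (1),
$$|d_U(g,y)-d_U(x,y)|=|d(x',y)-d(x,y)|\le4\eta n .$$
The triangle inequality finishes the proof. ∎

The partition may be chosen after seeing the instance. Some blocks may be $(2,1)$-stable, others trees, and others submodular. Each is tested in isolation. Lang et al. (2019, Appendix A.2) show that testing blocks in isolation does not give persistency on arbitrary instances, which is why their condition involves dual variables.

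## 5 LARGER SEPARATORS

We now show that the hypothesis of Theorem 1 cannot be weakened. Appendix B contains the proofs.

**Theorem 2.** *For every $\rho>0$ there is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. For every $n=2^J$ there is a two-label ferromagnetic Potts instance with profile $O(\sqrt{m\log\log m})$, a fixed labeling $y$, and a noise-dependent labeling $f$ with*
$$\mathbb E\,d(g,y)\le\rho n,\qquad\mathbb E\,d(f,y)\ge(1-\rho)n,\qquad Q(f)-Q(g)\le4\sqrt n .$$
*If $J\le\exp(c/\varepsilon^2)$, for an absolute constant $c>0$, the profile can be taken to be $2\sqrt m$.*

With $\rho=1/8$ and $\eta=1/2$, the first part contradicts (1) for large $n$. So $o(\cdot)$ cannot be replaced by $O(\cdot)$ in Theorem 1.

The second part shows that the size of $C$ is unavoidable. Applying (1) to many disjoint copies of that instance gives $C\ge\varepsilon2^{J/2}/16$. Hence, for profile $W\sqrt m$ and $\eta=1/2$, the best constant satisfies $\log\log C=\Theta(W^2/\varepsilon^2)$ as $W/\varepsilon\to\infty$.

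Theorem 2 does not rule out algorithms that use more than a good energy value. The next theorem does, once the exponent exceeds $1/2$.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\rho\in(0,1/2)$ and $\alpha>1/2$. There is $\varepsilon_0>0$ such that the following holds for every fixed $0<\varepsilon\le\varepsilon_0$. No randomized polynomial-time algorithm, given an instance that is $\rho$-noise-stable around an unknown labeling $y$, together with its noise, always outputs a labeling $f$ with*
$$\mathbb E\,d(f,y)\le(1/2-\rho)\,n .$$
*This is true for three-label ferromagnetic Potts models in each of two classes:*

*(a) instances given with a separator tree of profile $O(m^\alpha)$;*

*(b) three-dimensional grids with weights in $[0,1]$.*

Exact MAP has expected error at most $\rho n$ on these instances. On three-dimensional grids, Algorithm 1 still approximates the optimal energy to within any fixed $\delta n$. The difficulty lies entirely in recovering the labels.

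## 6 DISCUSSION

For noisy models on two-dimensional grids, and on planar graphs of bounded weighted degree, exact inference is asymptotically no more accurate than block inference. If exact inference is reproducible, block inference also returns nearly the same labels. The accuracy guarantee does not extend to general models of volumes or video.

These results have limits. Persistency holds in Hamming distance rather than vertex by vertex. The noise must act on the node costs. The constants are far too large to predict behavior at practical image sizes, and Theorem 2 shows that improving them substantially requires more than a separator bound. For the random-field Ising model on the square lattice, the corresponding length is only singly exponential (Ding and Wirth, 2023).

A small computational gap also remains. Under the randomized exponential time hypothesis, hardness extends down to profile $O(\sqrt m\log^2m)$ (Appendix B.3). We do not know where polynomial-time recovery ends between this profile and $\sqrt{m\log\log m}$.

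## References

- M. Aizenman and J. Wehr (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130.
- P. Alimonti and V. Kann (2000). Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237.
- N. Alon, P. Seymour and R. Thomas (1990). A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3.
- P. Berman and M. Karpinski (1999). On some tighter inapproximability results. *ICALP*.
- Y. Bilu and N. Linial (2010). Are stable instances easy? *Innovations in Computer Science*.
- P. Dario, M. Harel and R. Peled (2024). Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.
- J. Ding and M. Wirth (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. arXiv:2011.08768.
- J. Ding and Z. Zhuang (2024). Long range order for random field Ising and Potts models. arXiv:2110.04531.
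- I. Dinur (2007). The PCP theorem by gap amplification. *J. ACM* 54.
- F. Dyson (1969). Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.* 12.
- A. El Alaoui and A. Montanari (2021). On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields*.
- D. Fisher, J. Fröhlich and T. Spencer (1984). The Ising model in a random magnetic field. *J. Stat. Phys.* 34.
- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim (2015). How hard is inference for structured prediction? *ICML*.
- Y. Imry and S.-K. Ma (1975). Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35.
- K. Jung and D. Shah (2007). Local algorithms for approximate inference in minor-excluded graphs. *NIPS*.
- H. Lang, D. Sontag and A. Vijayaraghavan (2018). Optimality of approximate inference algorithms on stable instances. *AISTATS*.
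- H. Lang, D. Sontag and A. Vijayaraghavan (2019). Block stability for MAP inference. *AISTATS*.
- H. Lang, A. Reddy, D. Sontag and A. Vijayaraghavan (2021a). Beyond perturbation stability: LP recovery guarantees for MAP inference on noisy stable instances. *AISTATS*.
- H. Lang, D. Sontag and A. Vijayaraghavan (2021b). Graph cuts always find a global optimum for Potts models (with a catch). *ICML*.
- R. Lipton and R. Tarjan (1979). A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36.
- C. Papadimitriou and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43.
- G. Rodgers and A. Bray (1988). Critical behaviour of Dyson's hierarchical model with a random field. *J. Phys. A* 21.
- D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola and Y. Weiss (2008). Tightening LP relaxations for MAP using message passing. *UAI*.

## A Proofs for Section 3

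Every argument in this appendix applies unchanged to fractional labelings, with all minima taken over fractional labelings. Logarithms are natural.

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For (a), replace $f$ by a minimizer of $Q_{S_i}$ on each set whose term is positive. This saves $e_{S_i}(f)$ inside that set and costs at most $w(\partial S_i)$ on the edges leaving it. The total saving cannot exceed $\Delta$.

For (b), compare $f$ with a global minimizer. Each part $S$ contributes at most $e_S(f)$ to the difference in energy. The edges between parts contribute at most $w(\mathcal P)$. ∎

*Proof of Lemma 2.* Fix the noise in $S'$. Let $T=S\setminus S'$, and let $a(h)=|T|-d_T(h,y)$ be the agreement of $h$ with $y$ on $T$. Define
$$\varphi(\lambda)=\min_h\big(Q_S(h)+\lambda a(h)\big),\qquad
\kappa_i=\frac{2\varphi(it)-\varphi((i+1)t)-\varphi((i-1)t)}{t}.$$
For any $h$ and $h'$,
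$$\varphi(t)\le\varphi(0)+e_S(h)+t\,a(h),\qquad\varphi(-t)\le\varphi(0)+e_S(h')-t\,a(h').$$
Adding these gives
$$a(h')-a(h)\le\kappa_0+\frac{e_S(h)+e_S(h')}{t}.$$
Also $d_S(h,y)-d_S(h',y)\le a(h')-a(h)+|S'|$. So $S$ is $t$-insensitive on the event $\mathcal G=\{\kappa_0\le|S|/r\}$.

All slopes of $\varphi$ lie in $[0,|S|]$, so the telescoping sum $\kappa_0+\dots+\kappa_{r-1}$ is at most $|S|$. Thus one of these terms is always at most $|S|/r$. For some fixed $i<r$, it follows that $\Pr[\kappa_i\le|S|/r]\ge1/r$.

Let $v$ be the vector that adds $it$ to $\xi_u(y(u))$ for each $u\in T$. Then $\kappa_i(\xi)=\kappa_0(\xi+v)$ and $\|v\|^2\le r^2t^2|S|$. The likelihood ratio of $\xi+v$ with respect to $\xi$ has second moment $\exp(\|v\|^2/\varepsilon^2)$. By Cauchy–Schwarz,
$$r^{-2}\le\Pr[\xi+v\in\mathcal G]^2\le\Pr[\mathcal G]\,\exp\big(r^2t^2|S|/\varepsilon^2\big).\qquad∎$$

### A.2 Proof of Theorem 1

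**The weight cut at one scale.** Suppose $B\ge16$ and $s(m)\le\delta\sqrt{m\log\log m}$ for all $m>B$. Every edge cut by $\mathcal P_B$ is cut when some cell of size greater than $B$ is split. Hence
$$w(\mathcal P_B)\le\sum_u\ \sum_{S\ni u,\ |S|>B}\frac{s(|S|)}{|S|}.$$
The cells containing $u$ grow by a factor of at least $3/2$ at each step. The function $(\log\log m)/\sqrt m$ is decreasing for $m\ge16$. So the $i$th term of the inner sum, counted from $i=0$, is at most $\delta(2/3)^{i/4}\sqrt{(\log\log B)/B}$. Summing gives
$$w(\mathcal P_B)\le11\,\delta n\sqrt{\frac{\log\log B}{B}}.\tag{2}$$

**Parameters.** Set
$$r=\lceil8/\eta\rceil,\qquad\delta=\frac{\varepsilon}{32r^3},\qquad B_j=(3r)^j.$$
For an integer $J\ge1$, put
$$p=r^{-2}(\log B_{2J})^{-1/2},\qquad t_j=22r^2\delta\sqrt{\frac{\log\log B_{2J}}{B_j}},\qquad C=r^2B_{2J}.$$
Choose $J$ so large that

1. $s(m)\le\delta\sqrt{m\log\log m}$ for all $m>B_J$, and
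2. $e^{-pJ/2}\le1/r$.

The first condition can be met by the hypothesis on $s$. The second can be met because $pJ$ grows like $\sqrt J$.

For $s(m)=W\sqrt m$, the first condition holds once $\log\log B_J\ge W^2/\delta^2$. The second holds once $J$ exceeds a polynomial in $r$. This gives the stated bound on $C$.

For $J\le j\le2J$, let $S_j(u)$ be the cell of $\mathcal P_{B_j}$ that contains $u$. Since $n>B_{2J}$, we have $B_j/3<|S_j(u)|\le B_j$. In particular, $|S_{j-1}(u)|\le|S_j(u)|/r$ for $J<j\le2J$.

**Most vertices lie in a good cell.** For $J<j\le2J$, call a cell $S\in\mathcal P_{B_j}$ *light* if $w(\partial S)\le t_j|S|/r$. Call it *good* if it is light and $t_j$-insensitive. Lightness does not depend on the noise.

By (2), $\sum_{S\in\mathcal P_{B_j}}w(\partial S)\le t_jn/r^2$. So at each scale, at most $n/r$ vertices lie in cells that are not light. By Markov's inequality, all but $2n/r$ vertices lie in light cells at $J/2$ or more scales.

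Fix such a vertex $u$. The choice of $\delta$ gives
$$\frac{r^2t_j^2B_j}{\varepsilon^2}=\frac{484}{1024}\log\log B_{2J}\le\frac12\log\log B_{2J}.$$
By Lemma 2, $S_j(u)$ is $t_j$-insensitive with probability at least $p$, conditionally on the noise in $S_{j-1}(u)$. That noise determines which smaller cells containing $u$ are good. So $u$ lies in no good cell with probability at most $(1-p)^{J/2}\le1/r$.

The expected number of vertices in no good cell is therefore at most $3n/r$. This number is a sum of independent contributions from the cells $S\in\mathcal P_{B_{2J}}$, each in $[0,|S|]$, and $\sum_S|S|^2\le nB_{2J}$. By Hoeffding's inequality, it is at most $4n/r$ with probability at least $1-e^{-2n/C}$. Assume that this event occurs.

**Summing over good cells.** Let $S$ be a good cell at scale $j$. Lemma 1(a) gives $e_S(g)\le w(\partial S)$. Since $t_j\ge t_{2J}$, every labeling $f$ satisfies
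$$|d_S(f,y)-d_S(g,y)|\le\frac{2|S|}r+\frac{e_S(f)+e_S(g)}{t_j}\le\frac{4|S|}{r}+\frac{\big(e_S(f)-w(\partial S)\big)_+}{t_{2J}}.$$
The maximal good cells are disjoint. Sum over them, apply Lemma 1(a), and add the uncovered vertices:
$$|d(f,y)-d(g,y)|\le\frac{8n}r+\frac{Q(f)-Q(g)}{t_{2J}}.$$
Finally, $8/r\le\eta$ and $1/t_{2J}\le C/\varepsilon$. ∎

**Other noise distributions.** The proof shifts each noise variable by at most $rt_j\le\varepsilon$. It uses the noise density $\pi$ only through the bound
$$\int\frac{\pi(z-\lambda)^2}{\pi(z)}\,dz\le e^{\lambda^2/\varepsilon^2}\qquad(0\le\lambda\le\varepsilon).$$
Theorem 1 and its corollaries therefore hold for any independent noise with this property. Laplace, logistic and Gumbel noise all have it for a suitable $\varepsilon$.

## B Proofs for Section 5

In all our constructions, each vertex has two allowed labels, which we write as spins $\sigma_u=\pm1$. Up to a constant, the noise contributes $-\sum_uz_u\sigma_u$ to the energy. The $z_u$ are independent centered Gaussians of variance $\varepsilon^2/2$. We write $\mu(\sigma)$ for the average spin of a configuration.

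We use Gaussian concentration in the following form. Suppose $X(z)$ is 2-Lipschitz in each coordinate of a set $T$, and changes sign when all those coordinates are negated. Then, conditioning on the other coordinates,
$$\Pr[|X|\ge\lambda]\le2\exp\Big(-\frac{\lambda^2}{8\varepsilon^2|T|}\Big).\tag{3}$$

### B.1 A gadget at the threshold, and the proof of Theorem 2

Our gadget is the hierarchical model of Dyson (1969) in a random field, as studied by Rodgers and Bray (1988). Its $m=2^J$ vertices are the leaves of a complete binary tree.

Fix $c_0,\dots,c_{J-1}>0$. A leaf $u$ has energy $-z_u\sigma_u$. A cell $S$ with children $S_1,S_2$ of size $2^j$ has energy
$$H_S=H_{S_1}+H_{S_2}-c_j\mu_1\mu_2,$$
where $\mu_i$ is the average spin on $S_i$. This is a ferromagnetic model, and the edges between $S_1$ and $S_2$ have total weight $2c_j$.

Call a configuration on $S$ a *response* if it minimizes $H_S(\sigma)-h\mu(\sigma)$ for some field $h\in\mathbb R$. Let $Z_S$ be the maximum of $1-|\mu(\sigma)|$ over all responses. At the root we drop the subscript, and we let $\sigma^\pm$ be responses to the fields $\pm\sqrt m$. Note that
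$$H(\sigma^\pm)\le\min H+2\sqrt m.\tag{4}$$

**Lemma 3.** *Let $\nu=1/40$, and put*
$$p_j=4\exp\Big(-\frac{\nu^4c_j^2}{2\varepsilon^22^j}\Big),\qquad P=\sum_{j<J}p_j.$$
*If $P\le1/160$, then*
$$\mathbb E Z\le40P\qquad\text{and}\qquad\mathbb E\big[1\mp\mu(\sigma^\pm)\big]\le200P+4e^{-1/(8\varepsilon^2)}.$$

*Proof.* Let
$$F_S(h)=\min_\sigma\big(H_S(\sigma)-h\mu(\sigma)\big),\qquad D_S(h)=F_S(h)-F_S(-h).$$
Negating the noise swaps $F_S(h)$ and $F_S(-h)$. So (3) applies to $D_S(h)$ with $T=S$.

*Opposing a field is unlikely.* Let $h,b>0$. Suppose some response to a field of at least $h$ has $\mu\le-b$. The average spin of a minimizer is nondecreasing in the field, so some response to $h$ also has $\mu\le-b$. Using that response as a candidate at field $-h$ gives
$$|D_S(h)|\ge2hb.\tag{5}$$
By symmetry, (5) also holds if some response to a field of at most $-h$ has $\mu\ge b$.

*One step of the tree.* Consider a response of $S$ to a field $h$. Its restriction to $S_1$ is a response to $h/2+c_j\mu_2$. Its restriction to $S_2$ is a response to $h/2+c_j\mu_1$.

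If $\mu_1\mu_2\ge0$, then $1-|\mu|\le(Z_{S_1}+Z_{S_2})/2$. Otherwise, say $\mu_1>0>\mu_2$, and put $b=\min(\mu_1,-\mu_2)$. Then
$$1-|\mu|\le\tfrac12(Z_{S_1}+Z_{S_2})+b.$$
There are two cases.

- Suppose $b\ge\nu$. If $h\ge0$, then $S_2$ opposes a field of at least $\nu c_j$. If $h\le0$, then $S_1$ opposes a field of at most $-\nu c_j$. By (5), the event
$$\mathcal B_S=\big\{|D_{S_i}(\nu c_j)|\ge2\nu^2c_j\text{ for some }i\in\{1,2\}\big\}$$
occurs. By (3), $\Pr[\mathcal B_S]\le p_j$.
- Suppose $b<\nu$. Then $\max(Z_{S_1},Z_{S_2})>1/2$.

By induction, $Z_S\le Y_S$, where $Y=0$ at the leaves and
$$Y_S=\tfrac12(Y_{S_1}+Y_{S_2})+X_S,\qquad X_S=\mathbf 1[\mathcal B_S]+\nu\,\mathbf 1\big[\max(Y_{S_1},Y_{S_2})>\tfrac12\big].$$

*Summing the losses.* Let $a_j$ and $v_j$ be the mean and variance of $Y$ on a cell of size $2^j$. The variables $Y_{S_1}$ and $Y_{S_2}$ are independent. As long as $a_j\le1/4$, Chebyshev's inequality gives $\Pr[Y_{S_i}>1/2]\le16v_j$. Therefore
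$$\mathbb EX_S\le p_j+32\nu v_j,\qquad\mathbb EX_S^2\le2p_j+64\nu^2v_j .$$
Using $(x+x')^2\le\frac32x^2+3x'^2$, we obtain
$$v_{j+1}\le\tfrac34v_j+3\,\mathbb EX_S^2\le\tfrac78v_j+6p_j,\qquad a_{j+1}\le a_j+p_j+\tfrac45v_j .$$
Since $a_0=v_0=0$, the variances so far sum to at most $48P$. Hence $a_{j+1}\le40P\le1/4$. The induction continues to the root and gives $\mathbb EZ\le40P$.

*The two signs.* Suppose $Z\le1/2$ and $|D(\sqrt m)|<\sqrt m$. Then (5) rules out $\mu(\sigma^+)\le-1/2$, so $\mu(\sigma^+)\ge1-Z$. It follows that
$$\mathbb E[1-\mu(\sigma^+)]\le\mathbb EZ+2\Pr[Z>\tfrac12]+2\Pr\big[|D(\sqrt m)|\ge\sqrt m\big].$$
Markov's inequality and (3) give the stated bound. The case of $\sigma^-$ is symmetric. ∎

*Proof of Theorem 2.* Take
$$c_j=\sqrt{2^j\log(j+2)}.\tag{6}$$
This gives profile $O(\sqrt{m\log\log m})$. Moreover $P\le4\sum_{j\ge0}(j+2)^{-\nu^4/(2\varepsilon^2)}$, which tends to zero with $\varepsilon$, uniformly in $J$.

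Use the energy $H(\sigma)-\sqrt n\,\mu(\sigma)$, and let $y$ be the all-plus labeling. Then $g=\sigma^+$, and we take $f=\sigma^-$. Inequality (4) gives $Q(f)-Q(g)\le4\sqrt n$. Lemma 3 gives both distance bounds for small $\varepsilon$.

For the last claim, take $c_j=2^{j/2}$. If $J\le\exp(\nu^4/(4\varepsilon^2))$, then $P\le4\exp(-\nu^4/(4\varepsilon^2))$, and the same argument applies. ∎

### B.2 A hard problem whose good solutions agree

Consider a polynomial
$$\Psi(x)=\sum_i\psi_ix_i+\sum_{i<j}\psi_{ij}x_ix_j$$
whose variables have colors in $\mathbb Z_3$. Call it *admissible* if $\psi_{ij}\le0$ for equal colors and $\psi_{ij}\ge0$ for different colors.

Admissible spin energies are ferromagnetic Potts models with labels $\mathbb Z_3$. At a vertex of color $q$, let spin $+1$ mean label $q$ and spin $-1$ mean label $q+1$, and forbid the third label. For equal colors, the Potts penalty is $(1-\sigma_u\sigma_v)/2$. For colors $q$ and $q+1$, it is $1-(1-\sigma_u)(1+\sigma_v)/4$. So each admissible term $\psi\sigma_u\sigma_v$ equals a Potts edge of weight at most $4|\psi|$, plus node costs.

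**Lemma 4.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following problem is NP-hard. The input is an admissible $\Psi$ on $\{\pm1\}^{2M}$. Its coefficients have total absolute value at most 1, and its interaction graph is bipartite with $M$ variables on each side. It is promised that, for some sign $b$, every $x$ with $\Psi(x)\le\min\Psi+\gamma$ equals $b$ on at least a $1-\delta$ fraction of its coordinates. The task is to find $b$.*

*Proof.* We reduce from the following gap problem, which is NP-hard for some constant $\gamma_0>0$ (Berman and Karpinski, 1999). Given a graph of maximum degree 3 on $N$ vertices and a number $K\in[0,3N/2]$, decide whether its maximum cut is at least $K+\gamma_0N$ or at most $K-\gamma_0N$.

We may remove components that are 4-cliques and adjust $K$. Brooks' theorem then gives a proper 3-coloring in polynomial time.

Let $\bar x_i=1$ if vertex $i$ has color 0, and $\bar x_i=-1$ otherwise. Add a variable $x_0$ of color 0 and define
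$$\Phi(x)=-\operatorname{cut}(x)+\frac{1+x_0}{2}\Big(3\sum_{i=1}^N\frac{1-\bar x_ix_i}{2}+\operatorname{cut}(\bar x)-K\Big).$$
This polynomial is admissible. With $x_0=-1$, its minimum is minus the maximum cut. With $x_0=1$, its minimum is $-K$, because moving one vertex changes a cut by at most 3. So one value $b$ of $x_0$ is better by at least $\gamma_0N$, and $b$ decides the gap problem.

To make the interactions bipartite, add a copy $x_j'$ of each variable, with the same color. In each term $\phi_{ij}x_ix_j$ of $\Phi$ with $i<j$, replace $x_j$ by $x_j'$. For $j\ge1$, add the penalty $2\sum_{i<j}|\phi_{ij}|\,\mathbf 1[x_j\ne x_j']$. Also add $N\,\mathbf 1[x_0\ne x_0']$. The new energy is at least $\Phi(x)+N\,\mathbf 1[x_0\ne x_0']$, and it equals $\Phi(x)$ when $x'=x$.

Next add $N'=\lceil2N/\delta\rceil$ variables of color 0 to each side. Tie each to the copy of $x_0$ on the opposite side, with disagreement penalty $N/N'$.

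Take an assignment within $\frac12\min(\gamma_0,\delta)N$ of the optimum. It has $x_0=x_0'=b$, and at most $\delta N'$ of the added variables differ from $b$. In total, at most $2N+\delta N'\le2\delta N'$ variables differ from $b$, out of more than $2N'$.

The coefficients have total absolute value $O(N)$. Dropping the constant term and rescaling finishes the proof. ∎

### B.3 Proof of Theorem 3(a)

Apply Lemma 4 with $\delta=\rho/2$. Fix $\tau>0$ with $8\tau/\gamma+\tau\le\rho/2$. Use the gadget with couplings (6), and choose $\varepsilon_0$ so that both bounds in Lemma 3 are at most $\tau$.

**The instance.** Replace each variable $i$ by a gadget whose vertices have the color of $i$. The gadget size $m$ is the least power of two with $M\sqrt m\le m^\alpha$. With $\Lambda=M\sqrt m/\tau$, the energy is
$$\sum_iH_i(\sigma^i)+\Lambda\,\Psi\big(\mu(\sigma^1),\dots,\mu(\sigma^{2M})\big).$$
It is admissible, so it is a three-label ferromagnetic Potts model of polynomial size.

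To build a separator tree, first split the list of gadgets in half recursively. Each such cut has weight at most $4\Lambda=O(m^\alpha)$ and splits a cell of size at least $m$. Then use each gadget's own tree. This gives the required profile.

**Noise stability.** Since $\Psi$ is multilinear, the MAP solution restricts to a response on every gadget. Let $x_i$ be the sign of its average spin $\mu_i$ on gadget $i$. Then $|\mu_i-x_i|\le Z_i$.

Let $x^*$ minimize $\Psi$ over $\{\pm1\}^{2M}$. Compare the MAP solution with the configuration that uses $\sigma^+$ or $\sigma^-$ on gadget $i$ according to $x_i^*$. By (4), its gadget energies exceed those of the MAP solution by at most $4M\sqrt m$ in total. The coordinatewise Lipschitz constants of $\Psi$ on $[-1,1]^{2M}$ sum to at most 2. Lemma 3 therefore gives
$$\mathbb E\big[\Psi(x)-\Psi(x^*)\big]\le2\tau+2\tau+\frac{4M\sqrt m}{\Lambda}=8\tau .$$

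By Markov's inequality, with probability at least $1-8\tau/\gamma$, a $1-\delta$ fraction of the $x_i$ equal $b$. Let $y^\pm$ be the labelings with all spins $\pm1$. Then
$$\mathbb E\,d(g,y^b)\le(8\tau/\gamma+\delta+\tau)\,n\le\rho n .$$

**Recovering $b$.** Suppose an algorithm achieves $\mathbb E\,d(f,y^b)\le(1/2-\rho)n$. The labelings $y^+$ and $y^-$ differ everywhere, so $\mathbb E\,d(f,y^{-b})\ge(1/2+\rho)n$. Sample the noise, to whatever precision the algorithm reads, and run the algorithm. Repeating this $O(\rho^{-2})$ times determines $b$ with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

**Closer to the threshold.** Taking $m=2^{\lceil\sqrt M\rceil}$ instead gives profile $O(\sqrt m\log^2m)$. A polynomial-time algorithm for this profile would solve the gap problem in time $2^{O(\sqrt N)}$.

A 3-SAT formula of size $N_0$ reduces to that gap problem with $N=N_0\operatorname{polylog}N_0$. This uses the PCP of Dinur (2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991) and Alimonti and Kann (2000). Such an algorithm would therefore refute the randomized exponential time hypothesis.

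### B.4 Proof of Theorem 3(b)

On the grid, each variable is represented by a *rod* $[MR]\times[R]\times[R]$, where $R\ge M^{10}$ is a power of two. The energy of a rod is
$$H(\sigma)=|\{uv:\sigma_u\ne\sigma_v\}|-\sum_uz_u\sigma_u.$$
Split $[MR]$ into $M$ consecutive intervals of length $R$. A *patch* is a set $I\times[R]\times\{c\}$, where $I$ is one of these intervals. The patches partition the rod.

Fix $\tau\in(0,1/2)$. A configuration has *phase* $b$ if it equals $b$ on at least a $1-\tau$ fraction of every patch.

The next lemma adapts the field-flipping argument of Ding and Zhuang (2024) and the coarse-graining of Fisher et al. (1984). We need a version for all nearly optimal configurations under free boundary conditions.

**Lemma 5.** *For every $\tau$ there is $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$ and all large $R$, the following hold with probability at least $1-\exp(-R^{0.2})$.*

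*(i) Every $\sigma$ with $H(\sigma)\le\min H+R^{1.9}$ has a phase.*

*(ii) Each phase is attained by some $\sigma$ with $H(\sigma)\le\min H+R^{1.7}$.*

*Proof.* Let $F(z)=\min H$. For a set $A$ in the rod, let $\partial A$ be the set of rod edges leaving $A$. Let $z^A$ and $\sigma^A$ denote $z$ and $\sigma$ negated on $A$, and put
$$X_A=F(z)-F(z^A).$$
Inequality (3) applies to $X_A-X_{A'}$ with $T=A\triangle A'$.

For each pair of patches, fix a connected set $\Pi$ consisting of the two patches and a shortest path between them. Then $|\Pi|\le3R^2$. Call $A$ *attached* if, for some such $\Pi$, the union of $\Pi$ and the endpoints of $\partial A$ is connected.

We claim that with probability at least $1-\exp(-R^{0.4})$, every attached set satisfies
$$X_A\le C_0\,\varepsilon\max(|\partial A|,R^2),\tag{7}$$
where $C_0$ is an absolute constant. Fix $\Pi$ and an integer $\beta\ge R^2$, and consider the sets attached to $\Pi$ with $|\partial A|\le\beta$.

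*Step 1: coarse-graining.* Suppose $A$ has density $q$ in a box whose sides are at least $\ell$. Join two independent uniform points of the box by changing one coordinate at a time. Each edge is used with probability at most $\ell^{-2}$. The endpoints are separated by $A$ with probability $2q(1-q)$. So the box contains at least $\ell^2\min(q,1-q)$ edges of $\partial A$.

For $\ell=1,2,4,\dots,R$, tile the rod by cubes of side $\ell$. Let $A_\ell$ be the union of the cubes in which $A$ has density at least $1/2$. Applying the bound above to each cube gives
$$|A\triangle A_\ell|\le\ell\beta .$$
If $A_\ell$ separates two adjacent cubes, then $A$ has density in $[1/4,3/4]$ in their union. That union therefore contains at least $\ell^2/4$ edges of $\partial A$. Each edge lies in at most six such unions. So at most $K_\ell=\lfloor24\beta/\ell^2\rfloor$ pairs of cubes are separated.

*Step 2: counting.* The separated pairs determine $A_\ell$ up to complement. Each pair contains an endpoint of an edge of $\partial A$. Because $A$ is attached, some walk of length at most $10\beta$, starting at a fixed vertex of $\Pi$, visits all these endpoints.

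List one endpoint for each separated pair in the order visited. Record its displacement from the previous endpoint and which of at most six pairs it marks. Pad the list to length $K_\ell$ with null entries. The displacements have total $\ell_1$-length at most $10\beta$. So the number of possible sets $A_\ell$ is at most
$$2\cdot7^{K_\ell}\,2^{3K_\ell}\binom{10\beta+3K_\ell}{3K_\ell}\le\exp\big(O(\beta\ell^{-2}\log2\ell)\big).$$

*Step 3: chaining.* We have $|A_\ell\triangle A_{2\ell}|\le3\ell\beta$. By (3), each possible pair $(A_\ell,A_{2\ell})$ satisfies
$$\Pr\big[|X_{A_\ell}-X_{A_{2\ell}}|\ge C_1\varepsilon\beta\ell^{-1/4}\big]\le2\exp\big(-C_1^2\beta\ell^{-3/2}/24\big).$$
For a large absolute constant $C_1$, Step 2 bounds the probability that any pair fails by $2\exp(-\beta\ell^{-3/2})\le2\exp(-\sqrt R)$.

There are only $2^M$ choices for $A_R$. Since $X_\emptyset=0$, each satisfies $|X_{A_R}|\le\varepsilon R^2$ except with probability $2\exp(-R/(8M))$.

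Now $A_1=A$, and $\sum\ell^{-1/4}$ converges over powers of two. Summing the increments gives $X_A\le C_0\varepsilon\beta$. There are only polynomially many choices of $\Pi$, $\beta$ and $\ell$, so (7) follows by a union bound.

*Step 4: proof of (i).* Let $H(\sigma)\le F(z)+R^{1.9}$, and fix two patches with their set $\Pi$. Call two edges adjacent if they lie in a common unit square. Split the edges on which $\sigma$ disagrees into components under this adjacency. Let $\Gamma$ be the union of the components that contain an edge with both ends in $\Pi$.

Every unit square contains an even number of disagreeing edges, and $\Gamma$ contains all of them or none. Unit squares generate the cycle space of a box, so $\Gamma=\partial A$ for some set $A$. This set is attached.

Flipping $\sigma$ on $A$ removes exactly the disagreements in $\Gamma$. Flipping the noise on $A$ as well leaves the node terms unchanged. Therefore $F(z^A)\le H(\sigma)-|\partial A|$, which gives
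$$X_A\ge|\partial A|-R^{1.9}.$$
Together with (7), this forces $|\partial A|\le\tau R^2/4$ for small $\varepsilon$ and large $R$.

The configuration $\sigma^A$ is constant on the connected set $\Pi$. So two vertices of $\Pi$ have different spins in $\sigma$ exactly when $A$ separates them.

Choose $u=(u_1,u_2,u_3)$ and $v=(v_1,v_2,v_3)$ uniformly from the two patches, and $c$ uniformly from $[R]$, all independently. Consider the path
$$u\to(u_1,u_2,c)\to(v_1,u_2,c)\to(v_1,v_2,c)\to v .$$
It uses each edge with probability at most $2/R^2$. Hence $\Pr[\sigma_u\ne\sigma_v]\le2|\partial A|/R^2\le\tau/2$.

Let $b$ be a majority spin on the first patch. Then $\Pr[\sigma_v\ne b]\le\tau$. The second patch was arbitrary, so $\sigma$ has phase $b$.

*Step 5: proof of (ii).* Let $F^\pm$ be the minimum of $H$ subject to $\pm\mu(\sigma)\ge0$. Negating the noise swaps $F^+$ and $F^-$. The rod has at most $R^{3.1}$ vertices, so (3) gives $|F^+-F^-|\le R^{1.7}$ except with probability $2\exp(-R^{0.3}/(8\varepsilon^2))$.

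One of $F^+$ and $F^-$ equals $\min H$. By (i), both minimizers then have a phase. Since $\tau<1/2$, the phases are $+1$ and $-1$ respectively. ∎

*Proof of Theorem 3(b).* Take $\Psi$ from Lemma 4 with $\delta=\rho/2$, and set $\tau=\min(\gamma/16,\rho/4)$. Let $R\ge M^{10}$ be a sufficiently large power of two, polynomial in $M$.

Use the grid $[MR]\times[MR]\times[2R]$. Divide its lower half into $M$ rods along the first axis, and its upper half into $M$ rods along the second axis. Assign the two sides of $\Psi$ to the two halves, and give each rod the color of its variable. Edges between parallel rods have weight zero.

Each lower rod meets each upper rod in $R^2$ vertical edges, which match a patch of one rod with a patch of the other. Let $\mu_{ij}$ be the average of $\sigma_u\sigma_v$ over these edges. With $\Lambda=R^{1.85}$, the energy is
$$\sum_iH_i(\sigma^i)+\Lambda\widetilde\Psi,\qquad\widetilde\Psi=\sum_i\psi_i\,\mu(\sigma^i)+\sum_{i<j}\psi_{ij}\,\mu_{ij}.$$
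It is admissible. Its Potts weights equal 1 inside rods and are at most $4\Lambda/R^2\le1$ between rods.

With probability at least $1-\rho/4$, Lemma 5 holds for all $2M$ rods. Assume that it does. Since $|\widetilde\Psi|\le1$, the MAP solution has excess at most $2\Lambda\le R^{1.9}$ on each rod. So it has a phase $x_i$ on each rod $i$.

For any configuration in which all rods have phases, $\widetilde\Psi$ is within $4\tau$ of the value of $\Psi$ at those phases. Compare the MAP solution with the configurations from Lemma 5(ii) whose phases minimize $\Psi$. For large $R$, this gives
$$\Psi(x)\le\min\Psi+8\tau+\frac{2MR^{1.7}}{\Lambda}\le\min\Psi+\gamma .$$
Thus a $1-\delta$ fraction of the rods have phase $b$, and
$$\mathbb E\,d(g,y^b)\le(\rho/4+\delta+\tau)\,n\le\rho n.$$
As in Appendix B.3, an algorithm with expected error at most $(1/2-\rho)n$ would determine $b$, and so would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
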